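# A sharp regularization threshold for the settling of the KKT partition in nonnegative least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Newton-like method of Bellavia, Gondzio and Morini builds its preconditioner from a partition of the variables. Reuse of the factorization relies on this partition settling down. We determine how much regularization is compatible with settling, in exact arithmetic and with forcing terms of the order of the scaled gradient norm $\nu_k$. For a matrix of full column rank, the partition always settles if the regularization is $o(\nu_k^{1/2})$, and $o$ cannot be replaced by $O$. For each $0\le\gamma<1/2$ we construct degenerate problems in $n$ variables, with an open set of starting points, on which every scalar regularization of size at least $c\nu_k^\gamma$ fails. The iterates converge, but the partition changes at every iteration and $2^{n-O_\gamma(1)}$ partitions each occur infinitely often. This number is optimal up to a factor depending only on $\gamma$. Without full column rank, both settling and superlinear convergence can fail for all small positive scalar regularizations, even when the solution is unique.

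## 1. Introduction

Newton-type methods for the nonnegative least-squares problem

$$\min_{x\ge0}\ q(x)=\tfrac12\|Ax-b\|^2,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$

spend much of their time factorizing matrices. Except in Section 5, $A$ has full column rank. We write $x^*$ for the solution and $g=\nabla q$. An index $i$ is *degenerate* if $x_i^*=g_i(x^*)=0$. For consistent data, $b=Ax^*$, every zero component of $x^*$ is degenerate.

Bellavia, Gondzio and Morini [3] add a diagonal regularization $\Delta_k$ to the affine-scaling method of [4, 12]. At iteration $k$ they select the set $\mathcal L_k$ of indices whose scaling factor is close to one. They then precondition the KKT system by factorizing

$$\Pi_k=\begin{pmatrix}I&A_{\mathcal L_k}\\A_{\mathcal L_k}^T&-(\Delta_k)_{\mathcal L_k}\end{pmatrix}.\tag{1.2}$$

They expect $\mathcal L_k$ to become constant, also at degenerate solutions, so that one factorization can serve all late iterations. They do not prove this. Their quadratic convergence theorem assumes $\|\Delta_k\|=O(\nu_k)$, where $\nu_k$ is the norm of the scaled gradient. Their numerical rule instead keeps the regularization on $\mathcal L_k$ at $10^{-3}$ near the solution.

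We show that these two choices lie on opposite sides of a sharp threshold. Call a partition *recurrent* if it occurs for infinitely many $k$. Suppose that the regularization on $\mathcal L_k$ is $c\nu_k^\gamma I$ near the solution, with $0<c<1$, and that the forcing terms are $O(\nu_k)$. The worst case over problems and starting points is then as follows.

| Exponent | Recurrent partitions | Result |
|---|---|---|
| $\gamma>1/2$ | exactly one | Theorem 3.1 |
| $\gamma=1/2$ | at least two, already for $n=2$ | Theorem 3.2 |
| $0\le\gamma<1/2$ | between $2^{n-O_\gamma(1)}$ and $2^n$ | Theorem 4.1 |

For the numerical rule of [3] and $n\ge13$, the lower bound is $2^{n-12}$.

The exponent $1/2$ comes from a balance between two factors. When a degenerate component is projected, the method multiplies it by roughly $\nu_k$. The partition test compares this component with a squared gradient entry, which a step with regularization $\delta_k$ multiplies by roughly $\delta_k^2$.

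Finite identification under strict complementarity is classical [6]. Without it, the estimator of [8] still identifies the active set, but it is not the partition that governs the Newton matrix here. The results of [9] confine the identified set between a smallest and a largest candidate; see [7] for recent work on degenerate primal-dual problems. Such inclusions do not say whether the degenerate indices stop moving. Exponentially many bases can occur along a finite pivoting path [10, 14], and Murty's example [14] is one ingredient of our construction. Unsafeguarded Newton iterations can also cycle without converging [5]. Here a safeguarded method converges, superlinearly if $\delta_k\to0$, while returning forever to a fixed fraction of all partitions. We know of no earlier result of this kind.

Our results concern the partition defined in [3, (4.1)]. They do not cover the freezing heuristic or the initial rescaling in the code of [3], and they do not exclude approximate updates such as [2]. The exponential count describes the infinite iteration in exact arithmetic, and we do not bound the condition numbers of those examples.

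Section 2 recalls the method and analyses one step. Section 3 locates the threshold, Section 4 proves the exponential lower bound, and Section 5 examines the rank assumption.

### 1.1. Notations

We put $H=A^TA$, $z_k=x_k-x^*$ and $\epsilon_k=\|z_k\|$. Norms are Euclidean unless marked, and $\|v\|_N^2=v^TNv$. The projection onto the nonnegative orthant is $P$, the vector of ones is $\mathbf 1$, and $e_j$ is a coordinate vector. Index sets as subscripts select subvectors, columns or diagonal blocks. We drop $k$ when discussing a single step.

## 2. The regularized Newton-like method

For $x>0$ let $\Theta=\operatorname{diag}(\theta_i)$, where

$$\theta_i=\begin{cases}g_i/x_i&\text{if }0\le g_i<x_i^2\text{ or }g_i>\sqrt{x_i},\\0&\text{otherwise,}\end{cases}\qquad S=(I+\Theta)^{-1/2},\qquad \nu=\|S^2g\|.$$

In the notation of [3], where $E$ is positive semidefinite, $\Theta=D^{-1}E$ and $S^2=WD$. Fix $\tau,\sigma,\beta\in(0,1)$. The partition consists of $\mathcal L=\{i:S_{ii}^2\ge1-\tau\}$ and its complement $\mathcal B$.

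Let $\Delta$ be diagonal with entries in $[0,1)$, and put $N=H+\Theta+\Delta$. Given a forcing term $\eta\in[0,1)$, the method computes $p=S\tilde p$ from

$$SNS\tilde p=-Sg+\tilde r,\qquad\|\tilde r\|\le\eta\nu.\tag{2.1}$$

The projected step $\hat p$ is defined by

$$x+\hat p=(1-\alpha)P(x+p)+\alpha x,\qquad\alpha=\min\{1-\sigma,\|P(x+p)-x\|\}.\tag{2.2}$$

Let $\psi(v)=g^Tv+\frac12v^TNv$. The step is *accepted*, and $x+\hat p$ is the next iterate, if

$$\psi(\hat p)\le\beta\psi(p^C),\tag{2.3}$$

where $p^C$ is a scaled Cauchy step. Otherwise $\hat p$ is combined with $p^C$. We only need the fact that $\psi(\hat p)\le\beta\min\psi$ implies (2.3). By [3, Theorem 3.1(i)], the iterates converge to $x^*$ from every $x_0>0$. We consider runs with $x_k\ne x^*$ for all $k$.

Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $H$, and set

$$\chi=\frac14\sqrt{\frac{(1-\beta)\lambda_{\min}}{\lambda_{\max}+1}},\qquad\bar\delta=\chi\lambda_{\min}.$$

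**Lemma 2.1.** *Let $x>0$ and $z=x-x^*$, with $\epsilon=\|z\|>0$ sufficiently small. The following hold, with constants independent of $\Delta$ and $\eta$.*

*i) $\mathcal B=\{i:g_i>\sqrt{x_i}\}$, and $\{i:g_i(x^*)>0\}\subseteq\mathcal B\subseteq\{i:x_i^*=0\}$. Moreover, $\theta_i=O(\epsilon)$ on $\mathcal L$ and $1/\theta_i=O(\epsilon)$ on $\mathcal B$.*

*ii) The ratio $\nu/\epsilon$ lies between two positive constants.*

*iii) $z+p=\bar y+O(\epsilon^2+\eta\epsilon)$, where*

$$\bar y_{\mathcal L}=(H_{\mathcal{LL}}+\Delta_{\mathcal L})^{-1}\Delta_{\mathcal L}z_{\mathcal L},\qquad\bar y_{\mathcal B}=0.\tag{2.4}$$

*iv) The step is accepted if $\|\Delta_{\mathcal L}\|\le\bar\delta$ and $\eta$ is sufficiently small.*

*Proof.* i) If $g_i(x^*)>0$, then $x_i\le\epsilon$, so $g_i>\sqrt{x_i}$ and $\theta_i\ge g_i/\epsilon$. For all other indices $g_i=O(\epsilon)$.

If such an index has $g_i>\sqrt{x_i}$, then $x_i^*=0$ and $\theta_i>1/g_i$. If not, either $\theta_i=0$ or $\theta_i=g_i/x_i<x_i$. The latter is $O(\epsilon)$ both when $x_i^*>0$ and when $x_i^*=0$. The description of $\mathcal B$ now follows from $S_{ii}^2=1/(1+\theta_i)$.

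ii) Up to factors $1+O(\epsilon)$, the entries of $S^2g$ are those of $((Hz)_{\mathcal L},z_{\mathcal B})$. For each of the finitely many partitions, this is an invertible linear function of $z$.

iii) Let $p^N=-N^{-1}g$ and $y=z+p^N$. The rows of the Newton equation give

$$y_i=-\frac{((H+\Delta)p^N)_i}{\theta_i}\quad(i\in\mathcal B),\qquad N_{\mathcal{LL}}y_{\mathcal L}=(\Theta+\Delta)_{\mathcal L}z_{\mathcal L}-H_{\mathcal{LB}}y_{\mathcal B}.\tag{2.5}$$

Thus $\|p^N\|\le O(\epsilon)+O(\epsilon)\|p^N\|$, so $p^N=O(\epsilon)$. Substituting back gives $y=\bar y+O(\epsilon^2)$. Since $SNS\succeq\min\{1,\lambda_{\min}\}I$, (2.1) gives $\|p-p^N\|_N=O(\eta\epsilon)$.

iv) Here $\|y\|\le\chi\epsilon+O(\epsilon^2)$, so $\|p^N\|_N\ge\sqrt{\lambda_{\min}}\,\epsilon/2$. By i) and (2.5), $\|\Theta^{1/2}y\|=O(\epsilon^{3/2})$. Also $\alpha=O(\epsilon)$ and, componentwise,

$$|\hat p-p^N|\le|y|+|p-p^N|+\alpha|p|.$$

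Using $\|v\|_N\le\sqrt{\lambda_{\max}+1}\,\|v\|+\|\Theta^{1/2}v\|$, we obtain

$$\|\hat p-p^N\|_N\le\left(\tfrac12\sqrt{1-\beta}+O(\epsilon^{1/2}+\eta)\right)\|p^N\|_N.$$

Therefore $\psi(\hat p)=\frac12\|\hat p-p^N\|_N^2-\frac12\|p^N\|_N^2\le\beta\min\psi$. □

## 3. The regularization threshold

The first theorem confirms that the partition settles under the hypotheses of the quadratic convergence theorem of [3], and under weaker ones. It also shows that all degenerate indices end up with the inactive ones.

**Theorem 3.1.** *If $\|(\Delta_k)_{\mathcal L_k}\|+\eta_k=o(\nu_k^{1/2})$, then*

$$\mathcal L_k=\{i:g_i(x^*)=0\}\quad\text{for all large }k,$$

*and $S_k$ converges to the coordinate projector onto this set.*

*Proof.* By Lemma 2.1, the steps are eventually accepted and $\|z_k+p_k\|=o(\epsilon_k^{3/2})$. Hence (2.2) gives

$$\epsilon_k/2\le\alpha_k\le2\epsilon_k,\qquad\epsilon_{k+1}=o(\epsilon_k^{3/2}),\qquad x_{k+1}\ge\alpha_kx_k.$$

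For a degenerate index $i$ it follows that

$$\frac{x_{k+1,i}}{\epsilon_{k+1}^2}\ge\frac{\epsilon_k^3}{2\epsilon_{k+1}^2}\cdot\frac{x_{k,i}}{\epsilon_k^2}.$$

The first factor on the right tends to infinity, so $x_{k,i}/\epsilon_k^2\to\infty$. Since $g_{k,i}=O(\epsilon_k)$, eventually $g_{k,i}\le\sqrt{x_{k,i}}$. Lemma 2.1(i) completes the proof. □

The little-$o$ cannot be replaced by any fixed constant, however small.

**Theorem 3.2.** *For every $c>0$ there are a problem with $n=2$, a number $\delta_*>0$ and a nonempty open set of starting points with the following property. If $\eta_k=0$ and $(\Delta_k)_{\mathcal L_k}=\delta_kI$, where $c\nu_k^{1/2}\le\delta_k\le\delta_*$, then $\mathcal L_k$ changes infinitely often.*

*Proof.* Take $h=c^2/36$, $\delta_*=\min\{h/10,\bar\delta,1/2\}$ and

$$H=h\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad x^*=(1,0)^T,\qquad b=Ax^*.$$

Consider the region $0<z_2<z_1/10$ with $z_1$ small. Put $t=\delta/h\le1/10$ and $\phi=z_2/z_1^2$, and mark the next iterate by $+$. Since $\nu\ge hz_1$, we have $t^2\ge36z_1$. The errors $O(\epsilon^2)$ in Lemma 2.1 are therefore $o(tz_1)$, and the step is accepted.

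If $2\in\mathcal L$, then

$$\bar y=\frac{t}{(1+t)(3+t)}\big((2+t)z_1-z_2,\ (2+t)z_2-z_1\big)^T.$$

Thus $tz_1/3\le z_1^+\le tz_1$ and $\bar y_2\le-tz_1/5$. The second component is projected, so $z_2^+=\alpha z_2\le2z_1z_2$. Consequently $\phi^+\le18z_1\phi/t^2\le\phi/2$, and $z_2/z_1$ decreases.

If $2\in\mathcal B$, then $\bar y_1=tz_1/(2+t)$, and again $tz_1/3\le z_1^+\le tz_1$. The second Newton equation gives

$$|p_2|\le|(H(z+p))_2|\,z_2/g_2\le tz_2.$$

Hence $\phi^+\ge0.9\,\phi/t^2\ge90\phi$. Also $z_2<g_2^2=O(z_1^2)$, so $z_2^+/z_1^+=O(z_1^{1/2})$.

The region is therefore invariant. In it, $hz_1\le g_2\le1.2hz_1$. Thus $2\in\mathcal B$ when $\phi<h^2$, and $2\in\mathcal L$ when $\phi\ge1.44h^2$. Neither case can persist. □

## 4. Recurrent partitions below the threshold

Fix $0\le\gamma<1/2$ and put

$$K=\left\lfloor\frac1{1-2\gamma}\right\rfloor+2,\qquad\text{so that}\quad(K-1)(1-2\gamma)>1.$$

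We consider all runs satisfying

$$(\Delta_k)_{\mathcal L_k}=\delta_kI,\qquad c\nu_k^\gamma\le\delta_k<1,\qquad\eta_k\le\Lambda\nu_k.\tag{4.1}$$

Within these limits, $\delta_k$, the other entries of $\Delta_k$ and the residuals in (2.1) may be chosen adaptively, with full knowledge of the problem.

**Theorem 4.1.** *Let $\ell=n-3K-3\ge1$ and $m\ge n$. There are $x^*\in\{0,1\}^n$, a set $\mathcal I$ of $\ell$ indices and a nonempty open set of full column rank matrices $A$ with the following property. For each such $A$, for $b=Ax^*$, and for all $c\in(0,1)$ and $\Lambda>0$, there is a nonempty open set of starting points from which every run obeying (4.1) satisfies:*

*i) All steps are accepted, and $c'\epsilon_k^{1+\gamma}\le\epsilon_{k+1}\le\epsilon_k/2$ for some $c'>0$.*

*ii) $\mathcal L_{k+1}\ne\mathcal L_k$ for every $k$.*

*iii) For every $\mathcal J\subseteq\mathcal I$ there are infinitely many $k$ with $\mathcal B_k\cap\mathcal I=\mathcal J$ and $\mathcal B_{k+1}\cap\mathcal I=\emptyset$.*

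We first reduce the method to a model with one-way coupling between groups of variables. We then build a model with three parts. A clock synchronizes the indices, an oscillator repeatedly sweeps a parameter through an interval, and the remaining variables track a complementarity problem that depends on this parameter.

### 4.1. A triangular model

Split the indices into $\mathcal F\ni1$ and $\mathcal Z$. Let $x^*$ be the indicator vector of $\mathcal F$, and let $b=Ax^*$. Write $P_{\mathcal Z}$ for the map that replaces negative entries in $\mathcal Z$ by zero.

Let $M$ be block lower triangular with symmetric positive definite diagonal blocks, and let $\Sigma\succeq0$ be diagonal. All principal submatrices of $M$ are nonsingular. We can therefore define $y=T_{\mathcal B}u$ by

$$y_{\mathcal B}=0,\qquad(My)_i=(\Sigma u)_i\quad(i\notin\mathcal B).\tag{4.2}$$

Given a run, a positive diagonal matrix $V$ and a number $\Omega$, put

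$$u_k=\frac{Vz_k}{(Vz_k)_1},\qquad y_k=T_{\mathcal B_k}u_k.$$

Call step $k$ *bounded* if $z_{k,1}>0$ and $\|u_k\|\le\Omega$. Call it *regular* if in addition $y_{k,1}=1$.

The next lemma obtains one-way coupling from a symmetric matrix by using geometrically graded weights. This device is also used in [11].

**Lemma 4.2.** *Let $\Omega,\zeta>0$. There are a positive diagonal $V$ and a nonempty open set of positive definite matrices $H$ with the following property. Fix such an $H$ and constants $c,\Lambda$. Consider a run obeying (4.1), with $\epsilon_0$ sufficiently small and $x_{0,i}<\epsilon_0^3$ for $i\in\mathcal Z$. If all steps before $k$ are regular and step $k$ is bounded, then:*

*a) Every $i\in\mathcal B_k$ satisfies $i\in\mathcal Z$, $u_{k,i}\le\zeta$ and $(Mu_k)_i\ge-\zeta$.*

*b) An index $i\in\mathcal Z$ belongs to $\mathcal B_k$ if $(Mu_k)_i\ge\zeta$ and $y_{j,i}\le-\zeta$ for all $j\ge0$ with $k-K<j<k$.*

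*c) If step $k$ is regular, it is accepted, $z_{k+1,1}>0$, and*

$$\|u_{k+1}-P_{\mathcal Z}y_k\|\le\zeta,\qquad c'\epsilon_k^{1+\gamma}\le\epsilon_{k+1}\le\epsilon_k/2.$$

*The bound on $\epsilon_0$ and the constant $c'>0$ do not depend on $k$ or on the run.*

*Proof.* For $t>0$, let $D_t$ equal $t^rI$ on block $r$. Let $H_t$ be the symmetric matrix with blocks $(H_t)_{rs}=t^rM_{rs}$ for $r\ge s$. As $t\to0$, we have $D_t^{-1}H_t\to M$, while $D_t^{-1/2}H_tD_t^{-1/2}$ tends to the block diagonal of $M$. Thus $H_t\succ0$ for small $t$.

Put $\Sigma_t=\Sigma+tI$ and $V=(D_t\Sigma_t)^{-1/2}$. For $H$ near $\omega VH_tV$, define $M'$ by $H=\omega VD_tM'V$. Then

$$g=\omega VD_tM'Vz.\tag{4.3}$$

Since $I=VD_t\Sigma_tV$, equation (2.4) becomes

$$\Big(M'+\frac\delta\omega\Sigma_t\Big)V\bar y=\frac\delta\omega\Sigma_tVz\quad\text{in the rows of }\mathcal L.$$

Let $0<\zeta'<\min\{\zeta,1\}/2$. Choose $t$ small, then $\omega$ large, and then the neighbourhood of $\omega VH_tV$ small. We can arrange that $\bar\delta\ge1$, $\lambda_{\min}\ge4$ and $\Omega\|M'-M\|\le\zeta/2$. Since there are finitely many partitions, we can also arrange that at every bounded step

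$$\Big\|\frac{\omega V\bar y}{\delta_k(Vz_k)_1}-y_k\Big\|\le\zeta'/2.$$

Now fix $H$ and argue by induction on $k$, so that $\epsilon_k\le\epsilon_0$. At a bounded step, $(Vz_k)_1$ is comparable to $\epsilon_k$. By (4.1) and Lemma 2.1, the step is accepted and

$$z_k+p_k=\bar y+O(\epsilon_k^2),\qquad z_{k+1}=P_{\mathcal Z}\bar y+O(\epsilon_k^2).$$

Since $\epsilon_k/\delta_k=O(\epsilon_k^{1-\gamma})$, for small $\epsilon_0$ we obtain

$$\Big\|\frac{\omega V(z_k+p_k)}{\delta_k(Vz_k)_1}-y_k\Big\|\le\zeta',\qquad\Big\|\frac{\omega Vz_{k+1}}{\delta_k(Vz_k)_1}-P_{\mathcal Z}y_k\Big\|\le\zeta'.\tag{4.4}$$

Suppose $y_{k,1}=1$. The second estimate gives $z_{k+1,1}>0$ and $\epsilon_{k+1}\ge c'\epsilon_k^{1+\gamma}$. It also gives the bound on $u_{k+1}$, provided $\zeta'$ was chosen small in terms of $\zeta$ and $\Omega\max_{\mathcal B}\|T_{\mathcal B}\|$. Finally, $\epsilon_{k+1}\le\epsilon_k/\lambda_{\min}+O(\epsilon_k^2)\le\epsilon_k/2$. This proves c).

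If $i\in\mathcal B_k$, then $i\in\mathcal Z$, $g_{k,i}>0$ and $x_{k,i}<g_{k,i}^2=O(\epsilon_k^2)$. Together with (4.3), this proves a).

For b), put $\phi_j=x_{j,i}/\epsilon_j^2$. At each of the specified steps, (4.4) gives $(x_j+p_j)_i<0$. Hence $x_{j+1,i}=\alpha_jx_{j,i}$, and c) yields

$$\phi_{j+1}\le O(\epsilon_j^{1-2\gamma})\,\phi_j.$$

If $k<K-1$, then $\phi_k\le\phi_0<\epsilon_0$. Otherwise let $j_0=k-K+1$. From $\phi_{j_0}\le1/\epsilon_{j_0}$ we get

$$\phi_k=O\big(\epsilon_{j_0}^{(K-1)(1-2\gamma)-1}\big).$$

In both cases $\phi_k\to0$ as $\epsilon_0\to0$, uniformly in $k$. By (4.3), $g_{k,i}/\epsilon_k$ is bounded below by a positive constant. Thus $g_{k,i}>\sqrt{x_{k,i}}$. □

### 4.2. The construction

**The clock.** Subscripts here are taken modulo $K$. Put $\rho=1/(4K^2)$, and define vectors in $\mathbb R^{2K}$ by

$$w_j=\begin{pmatrix}\mathbf 1-e_j\\e_j+\rho\mathbf 1\end{pmatrix},\qquad f_j=\begin{pmatrix}e_{j+1}-\rho\mathbf 1\\e_j+e_{j+1}-(1+\rho)\mathbf 1\end{pmatrix}.$$

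Direct multiplication gives

$$\Gamma:=(w_i^Tf_j)_{i,j}=I-\rho(2K-2+\rho K)\mathbf 1\mathbf 1^T\succ0.$$

Let $G$ have columns $f_j$, so that $G^Tw_j=\Gamma e_j$.

The first block has variables $r\in\mathbb R$, $v\in\mathbb R^K$ and $\mathbf a=(a,a')\in\mathbb R^{2K}$. The variable $r$ has index 1. The variables $r,v$ belong to $\mathcal F$, and $\mathbf a$ belongs to $\mathcal Z$. The first diagonal block of $M$ is the matrix of the positive definite form

$$Q=r^2+\|a+r\mathbf 1\|^2+\|a+a'+(1+\rho)r\mathbf 1\|^2+\frac4\rho\|v+G^T\mathbf a\|_{\Gamma^{-1}}^2.$$

On this block, $\Sigma$ equals 2 at $r$ and zero elsewhere.

Suppose that $u_1=1$ and that $a_j$ is the only clock variable in $\mathcal B$. The clock part of $T_{\mathcal B}u$ then minimizes $Q/2-2r$ subject to $a_j=0$. For fixed $r$, the minimum of $Q$ is $2r^2$. The minimizer and its projection are therefore

$$Y_j=(1,\Gamma e_j,-w_j),\qquad U_{j+1}:=P_{\mathcal Z}Y_j=(1,\Gamma e_j,0).\tag{4.5}$$

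The $\mathbf a$-rows of $M$, applied to $U_{j+1}$, give

$$\begin{pmatrix}(2+\rho)\mathbf 1\\(1+\rho)\mathbf 1\end{pmatrix}+\frac4\rho f_j.\tag{4.6}$$

This vector is at least $1$ at $a_{j+1}$ and at most $-1$ elsewhere.

Since $\Gamma$ is nonsingular, both the $w_j$ and the $\Gamma e_j$ are linearly independent. Hence the $2K$ vectors $U_j,Y_j$ are linearly independent. The clock part of any later row of $M$ can thus be given arbitrary values on these vectors.

**The remaining variables.** We add $s\in\mathcal F$, $h\in\mathcal Z$ and $\xi_1,\dots,\xi_\ell\in\mathcal Z$. The indices of $\xi$ form $\mathcal I$, and the total dimension is $3K+3+\ell=n$. Put

$$R=2^{\ell+2},\qquad R'=3\cdot5^\ell R,\qquad d_i=2^{\ell-i}.$$

Let $C$ be the $\ell\times\ell$ lower triangular matrix with ones on the diagonal and twos below it, as in [14]. Parameters $\kappa\in(0,1/6)$ and $\mu\in[1/2,1)$ will be chosen later. On $(s,h,\xi)$, the matrices $M$ and $\Sigma$ are

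$$\begin{pmatrix}1+1/\mu&-1&0\\-1&1&0\\-\kappa\mathbf 1&0&I+\kappa C\end{pmatrix}\qquad\text{and}\qquad\operatorname{diag}(1,0,I).$$

The pair $(s,h)$ is one diagonal block, and each $\xi_i$ is another. The clock parts of these rows take the following values.

| Row | On every $Y_j$ | On $U_0$ | On $U_j$, $j\not\equiv0$ |
|---|---|---|---|
| $s$ | $-R$ | $0$ | $0$ |
| $h$ | $R$ | $1/4$ | $-R'$ |
| $\xi_i$ | $\kappa d_i$ | $\kappa d_i$ | $-R'$ |

We use the norm $\|\xi\|_*=\max_i5^{-i}|\xi_i|$, for which $\|C-I\|_*\le1/2$. The next lemma restates Murty's example in the form we need.

**Lemma 4.3.** *For every $\mathcal J\subseteq\{1,\dots,\ell\}$ there are $s^*\in\{\frac12,\frac32,\dots,2^\ell-\frac12\}$ and $\xi^*\ge0$ such that $F(\xi)=C\xi+d-s^*\mathbf 1$ satisfies*

$$\xi_i^*=0,\ F_i(\xi^*)\ge\tfrac12\quad(i\in\mathcal J),\qquad\xi_i^*\ge\tfrac12,\ F_i(\xi^*)=0\quad(i\notin\mathcal J).$$

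*The map $\xi\mapsto P(\xi-\kappa F(\xi))$ fixes $\xi^*$ and has Lipschitz constant at most $1-\kappa/2$ in $\|\cdot\|_*$.*

*Proof.* Put $t_1=s^*$, $\xi_i^*=\max\{0,t_i-d_i\}$ and $t_{i+1}=t_i-2\xi_i^*$. Then $F_i(\xi^*)=\max\{0,d_i-t_i\}$ and $t_{i+1}=d_i-|t_i-d_i|$.

Under this last map, each half-integer in $(0,d_i)$ has two half-integer preimages in $(0,2d_i)$, one on each side of $d_i$. Starting from $t_{\ell+1}=1/2$, choose the lower preimage exactly when $i\in\mathcal J$. This defines $s^*$.

The last assertion follows from complementarity and $\|I-\kappa C\|_*\le1-\kappa/2$. □

### 4.3. Proof of Theorem 4.1

The parameters are chosen in the order $\kappa,\mu,\zeta$. Constants in $O(\zeta)$ may depend on $M$. Since $\zeta$ is chosen last, we may assume that all such terms are at most $\kappa^2$, and that $\zeta\le\min\{\kappa/16,(1-\mu)/10\}$.

Write $u_k=(u_k^{\rm cl},s_k,h_k,\xi_k)$ and $y_k=(y^{\rm cl},y^s,y^h,y^\xi)$. The entries of $u_k$ in $\mathcal Z$ are nonnegative. We shall maintain

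$$z_{k,1}>0,\quad\|u_k^{\rm cl}-U_k\|\le\zeta,\quad-1\le s_k\le R-1,\quad h_k\le\zeta,\quad\|\xi_k\|_*\le R.\tag{4.7}$$

Let $\Omega$ bound the norm of all such $u_k$ for $\zeta\le1$. Apply Lemma 4.2, and take any $A$ with $A^TA$ in the resulting open set.

As starting points, take the $x_0>0$ allowed by that lemma with $z_{0,1}>0$ and $\|u_0-(U_0,0,0,0)\|<\zeta$. They form a nonempty open set and satisfy (4.7).

*Step 1: the clock runs and (4.7) persists.* Assume (4.7) through step $k$. Assume also that $a_j$ was the only clock variable in $\mathcal B_j$ for each $j<k$.

By (4.6) and Lemma 4.2(a), no clock variable other than $a_k$ lies in $\mathcal B_k$. By (4.5), the $a_k$-entry of $y_j$ is $-1$ for $k-K<j<k$. Lemma 4.2(b) therefore gives $a_k\in\mathcal B_k$. Hence $y^{\rm cl}=Y_k$, and step $k$ is regular.

If $k\not\equiv0\pmod K$, the value $-R'$ makes the $h$- and $\xi$-entries of $Mu_k$ at most $-1$. None of these variables then lies in $\mathcal B_k$. If $k\equiv0$, these entries are

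$$h_k-s_k+\tfrac14+O(\zeta),\qquad\xi_k+\kappa(C\xi_k+d-s_k\mathbf 1)+O(\zeta).\tag{4.8}$$

Equation (4.2) gives

$$\begin{aligned}y^s&=\mu s_k,&y^h&=\mu s_k-R\le-1&&\text{if }h\notin\mathcal B_k,\\y^s&=\tfrac{\mu}{1+\mu}(s_k+R),&y^h&=0&&\text{if }h\in\mathcal B_k.\end{aligned}\tag{4.9}$$

In the second case, (4.8) and Lemma 4.2(a) give $s_k\le1/3$. Therefore $2^\ell+1/3\le y^s\le(R+1)/2$ in that case. In both cases, Lemma 4.2(c) gives the required bounds on $s_{k+1}$ and $h_{k+1}$.

For $\xi_i\in\mathcal B_k$ we have $y_i^\xi=0$. For the other indices,

$$y_i^\xi+\kappa\big((Cy^\xi)_i+d_i-y^s\big)=\xi_{k,i}.\tag{4.10}$$

Since $|d_i-y^s|\le R$, it follows that

$$\|y^\xi\|_*\le R\,\frac{1+\kappa/5}{1+\kappa/2}\le R-\kappa.$$

Lemma 4.2(c) now gives all of (4.7) at step $k+1$. This proves i) and ii).

*Step 2: the variable $s$ sweeps its range infinitely often.* Suppose that $h\in\mathcal B_k$ only finitely often. By (4.9), eventually $s_{k+1}\le\mu s_k+\zeta$ and $y^h\le-1$ at every step. Hence eventually $s_k\le1/8$. At a later multiple of $K$, (4.8) and Lemma 4.2(b) give $h\in\mathcal B_k$, a contradiction.

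Between consecutive steps with $h\in\mathcal B_k$, the value $s_k$ passes from above $2^\ell$ to at most $1/3$. Its increments have size at most $2(1-\mu)R$.

Given an integer $T$, choose $\mu$ so that $2(T+1)(1-\mu)R\le\kappa$. For each $s^*$ in Lemma 4.3, there are then infinitely many windows of $T$ consecutive steps on which

$$|s_k-s^*|\le\kappa,\qquad h\notin\mathcal B_k,\qquad|y^s-s^*|\le2\kappa.$$

*Step 3: each window produces the prescribed partition.* Fix $\mathcal J$ and the corresponding $s^*,\xi^*,F$. Constants in $O(\kappa)$ and $O(\kappa^2)$ below depend only on $\ell$.

By (4.10) and Lemma 4.2(a), $y^\xi-\xi_k=O(\kappa)$. Within a window we therefore have

$$y_i^\xi=\xi_{k,i}-\kappa F_i(\xi_k)+O(\kappa^2)\qquad(\xi_i\notin\mathcal B_k).\tag{4.11}$$

If $\xi_i\in\mathcal B_k$, then $k\equiv0$. In that case (4.8) and Lemma 4.2(a) give $\xi_{k,i}-\kappa F_i(\xi_k)\le O(\kappa^2)$, while $y_i^\xi=0$. Combining the two cases,

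$$\xi_{k+1}=P(\xi_k-\kappa F(\xi_k))+O(\kappa^2).$$

Choose $T_1$ with $(1-\kappa/2)^{T_1}\le\kappa$. By Lemma 4.3, after $T_1$ steps and for the rest of the window,

$$\|\xi_k-\xi^*\|\le C_1\kappa,$$

where $C_1$ depends only on $\ell$. Fix $\kappa$ so small that this implies $\xi_{k,i}\ge1/4$ outside $\mathcal J$ and $F_i(\xi_k)\ge1/4$ on $\mathcal J$. Require also that $\kappa\le1/16$ and that the error in (4.11) is at most $\kappa/8$. By Lemma 4.2(a), no $\xi_i$ with $i\notin\mathcal J$ then lies in $\mathcal B_k$.

For $i\in\mathcal J$ we obtain

$$\xi_{k+1,i}\le\max\{0,\xi_{k,i}-\kappa/8\}+\zeta.$$

After $T_2=\lceil16C_1\rceil+1$ further steps, $\xi_{k,i}\le\zeta$ holds for the rest of the window. From then on, (4.11) gives $y_i^\xi\le-\zeta$ whenever $k\not\equiv0$. When $k\equiv0$, the $\xi_i$-entry in (4.8) is at least $\kappa/4-2\kappa^2\ge\zeta$.

Take $T=T_1+T_2+2K$, which depends only on $\ell,K,\kappa$. The last $2K$ steps of the window contain a multiple $k$ of $K$ together with its $K-1$ predecessors. At this step, Lemma 4.2(b) gives $\mathcal B_k\cap\mathcal I=\mathcal J$. Since $k+1\not\equiv0$, Step 1 gives $\mathcal B_{k+1}\cap\mathcal I=\emptyset$. This proves iii). □

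**Corollary 4.4.** *Let $n\ge13$ and $\eta_k\le\Lambda\nu_k$. Suppose that $(\Delta_k)_{\mathcal L_k}=\delta I$ for a fixed $\delta\in(0,1)$, or that $\Delta_k$ follows the rule [3, (5.2)]. There are a full column rank problem and a nonempty open set of starting points for which $\Pi_k$ changes at every iteration and takes at least $2^{n-12}$ values infinitely often. Reaching $\epsilon_k\le\varepsilon$ involves $\Omega(\log(1/\varepsilon))$ changes of $\Pi_k$.*

*Proof.* Apply Theorem 4.1 with $\gamma=0$ and $K=3$. On $\mathcal L_k$, the rule [3, (5.2)] assigns the values

$$\min\{\max\{10^{-3},\theta_i/(1+\theta_i)\},10^{-2}\}.$$

By Lemma 2.1(i) these equal $10^{-3}$ in a ball around $x^*$, and the runs stay in that ball. Distinct partitions select distinct sets of columns in (1.2). The last assertion follows from $\epsilon_{k+1}\ge c'\epsilon_k$. □

With $\delta=0$, Theorem 3.1 shows that $\Pi_k$ is eventually constant. Zero is therefore the only constant scalar regularization that guarantees eventual reuse on every full column rank problem.

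With $\|\Delta_k\|+\eta_k=O(\nu_k)$, convergence is quadratic, so even refactorizing at every step needs only $O(\log\log(1/\varepsilon))$ factorizations. Holding the regularization fixed can thus increase the number of changes of $\Pi_k$ exponentially. These changes need not involve few columns: taking $\mathcal J=\mathcal I$ shows that $n-12$ columns enter at once, infinitely often.

## 5. Rank-deficient matrices

In unconstrained convex minimization, regularization proportional to the gradient norm gives quadratic convergence under an error bound, even with a singular Hessian [13]. One might therefore hope to remove the rank assumption from [3, Theorem 3.1(ii)] and from Theorem 3.1 above. Projection is known to be an obstacle for the Levenberg–Marquardt method [1]. The following example shows that the affine scaling does not remove this obstacle. Let

$$A=\begin{pmatrix}1&1&3&3\\4&-4&4&-4\end{pmatrix},\qquad b=0.\tag{5.1}$$

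Zero rows may be appended to obtain $m\ge n$. The first row gives $q(x)\ge\frac12\|x\|^2$ for $x\ge0$. Thus $x^*=0$ is the unique solution, and quadratic growth holds.

**Theorem 5.1.** *Let $\beta\le1/2$ and $\eta_k=0$. For problem (5.1) there are $\delta_*>0$ and a nonempty open set of starting points with the following property. For every choice $(\Delta_k)_{\mathcal L_k}=\delta_kI$ with $0<\delta_k\le\delta_*$, the iteration is well defined, $\mathcal B_k$ alternates between $\{3\}$ and $\{4\}$, and*

$$0.6\le\epsilon_{k+1}/\epsilon_k\le0.7\qquad\text{for all }k.$$

*Proof.* Suppose that $\|x/t-(2,1,0,0)^T\|<\zeta$ and $0<x_3,x_4<t^2$, with $\zeta$ and $t>0$ small. Then

$$Ax=t\big((3,4)^T+O(\zeta)\big),\qquad g=t\big((19,-13,25,-7)^T+O(\zeta)\big).$$

Hence $\Theta=\operatorname{diag}(0,0,g_3/x_3,0)$, $\mathcal B=\{3\}$ and $N\succ0$.

The point $y=x+p$ minimizes $\|Ay\|^2+\|y-x\|_{\Theta+\Delta}^2$, so $\|Ay\|\le\|Ax\|$. The third Newton equation then gives $|p_3|\le5\|Ax\|x_3/g_3\le2x_3$. The other equations read

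$$(A_{\mathcal L}^TA_{\mathcal L}+\delta I)y_{\mathcal L}=\delta x_{\mathcal L}-A_{\mathcal L}^TA_3y_3.$$

The kernel of $A_{\mathcal L}$ is spanned by $v=(1,2,-1)^T$. Since $\delta>0$, we get $v^Ty_{\mathcal L}=v^Tx_{\mathcal L}$. The component of $y_{\mathcal L}$ orthogonal to $v$ is $O(\delta t+t^2)$, uniformly in $\delta$. With $t^+=v^Tx_{\mathcal L}/6=(2/3+O(\zeta))t$, it follows that

$$y=t^+(1,2,0,-1)^T+O(\delta t+t^2),\qquad x+\hat p=t^+(1,2,0,0)^T+O(\delta t+t^2).$$

Moreover, $(x+\hat p)_3\le3x_3$ and $(x+\hat p)_4=\alpha x_4=O(t)x_4$.

Since $\theta_3\hat p_3^2\le4g_3x_3=O(t^3)$,

$$\psi(\hat p)=q(x+\hat p)-q(x)+O(\delta t^2+t^3)=-\big(\tfrac59+O(\zeta+\delta+t)\big)q(x).$$

As $\min\psi\ge-q(x)$ and $\beta\le1/2$, the step is accepted.

The permutation $1\leftrightarrow2$, $3\leftrightarrow4$ preserves $H$. Choose $\zeta$ small, and then $\delta_*$ and the initial $t$ small. The new point then has the permuted form of the old one, with $t^+$ in place of $t$.

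Each of the ratios $x_3/t^2$ and $x_4/t^2$ is multiplied alternately by at most $9$ and by $O(t)$. If both start below $1/9$, they remain below $1$. The argument therefore applies at every step, and $\epsilon_{k+1}/\epsilon_k=2/3+O(\zeta)$. □

The theorem covers the value $\beta=0.3$ used in [3]. It also covers $\Delta_k=\nu_kI$, which gives quadratic convergence whenever $A$ has full column rank.
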